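\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bg}{\bar{g}}
\newcommand{\Cb}{\bar{\mathcal{C}}}

\title{Feedback Capacity of the Gaussian Multicast Channel to within a Gap Independent of the Number of Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Gaussian multicast channel with $M$ transmitters and $K$ receivers, in which all receivers decode all messages and all outputs are fed back noiselessly to all transmitters. Suh, Goela and Gastpar approximated its capacity region to within $\log_2\{2(M-1)\}$ bits per transmitter, which allows a total loss of order $M\log M$. We remove the dependence on $M$ from both figures, for arbitrary complex gains and independent receiver noises. Every point of the cutset bound becomes achievable when each rate is lowered by at most $(\log_2 e)/e<0.531$ bits. It also becomes achievable after a possibly different reduction whose \emph{sum over all transmitters} is at most $60K\log_2(3K)$ bits. For $M\geq 3K+1$, some channels have a total gap of order $K$ to the cutset bound, so the second estimate is optimal up to a factor $O(\log(3K))$. It is attained by a superposition scheme in which transmitters pass messages to one another along trees, at no cost in sum rate, and then beamform them in groups.
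\end{abstract}
\begin{IEEEkeywords}
Cutset Bound, Feedback Capacity, Gaussian Multicast Channel, Superposition Coding
\end{IEEEkeywords}

\section{Introduction}

Feedback leaves the capacity of a memoryless point-to-point channel unchanged~\cite{Shannon}, but it helps in a multiple access channel (MAC), because it lets separate transmitters correlate their inputs~\cite{GaarderWolf,CoverLeung,Ozarow}. With two transmitters in Gaussian noise, this correlation is worth at most one bit. With $M$ transmitters, coherent combining can be worth $\log_2 M$ bits. An approximation of capacity whose total error stays bounded as transmitters are added must therefore capture nearly all of the coherent gain that the channel permits.

Suh, Goela and Gastpar~\cite{SGG} introduced the Gaussian multicast channel with feedback, in which $K$ receivers each want the messages of all $M$ transmitters. They extended the Cover--Leung scheme and bounded its gap to the cutset bound by $\log_2\{2(M-1)\}$ bits per transmitter. Summed over the transmitters, this is of order $M\log M$. Is the growth in $M$ a property of the channel, or only of the scheme and its analysis?

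We show that it is not a property of the channel. First, the gap per transmitter is less than $0.531$ bits for all $M$ and $K$. Second, and this is our main result, the gap \emph{summed over all transmitters} is at most $60K\log_2(3K)$ bits, at every point of the cutset region and for every channel matrix. The average gap per transmitter thus tends to zero whenever $K\log(3K)=o(M)$. We also show that the worst-case total gap to the cutset bound grows at least linearly in $K$ once $M\geq 3K+1$.

The first result needs only a better input distribution in the scheme of~\cite{SGG}. The second needs more: the total gap of the inner bound in~\cite{SGG} grows at least like $\log M$, even for $K=1$. The obstacle is that every transmitter must decode every message before any cooperation takes place. In our scheme, each cooperative message is learned in advance only by a group of transmitters. The main difficulty is to form these groups when $K\geq 2$. Transmitters then occupy different directions in $\mathbb{C}^K$, and two of them can exchange information for free only at signal levels where their directions overlap. We show that the transmitters can nevertheless be joined in at most $K$ trees of degree at most $K+1$, and that enough groups can be cut from these trees without overloading any edge.

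{\bf Related Work:} The closest result is that of~\cite{SGG}, and we know of no later improvement of its gap for general $M$ and $K$. For $K=1$, Ozarow~\cite{Ozarow} found the two-user capacity region. Kramer~\cite{Kramer02} extended Ozarow's code to more users, and Sula, Gastpar and Kramer~\cite{Sula} used dependence balance~\cite{HekstraWillems} to prove that this code attains the sum capacity of the symmetric MAC. Multiplicative bounds on the feedback gain in sum rate appear in~\cite{Thomas,Kramer21}.

Schemes for general Gaussian networks~\cite{ADT,NNC} give gaps that grow with the number of nodes. For the diamond network, Niesen and Diggavi~\cite{NiesenDiggavi} used bursty signaling to obtain a gap independent of the number of relays in the symmetric case, and Chern and \"Ozg\"ur~\cite{ChernOzgur} obtained a logarithmic gap for arbitrary gains. Our lower bound uses the parallel-copies argument of Courtade and \"Ozg\"ur~\cite{CourtadeOzgur}; see also~\cite{WuOzgur}.

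Several of our tools are borrowed. That a transmitter can decode more than the receiver by removing its own signal is the idea of Cover and Leung~\cite{CoverLeung}. The final delivery to the receivers, by a common codeword and backward decoding~\cite{WillemsMeulen}, follows~\cite{SGG}. We also use rate splitting~\cite{RimoldiUrbanke} and the polymatroid structure of MAC regions~\cite{TseHanly}. Lemma~\ref{lem:cut} resembles the analysis of greedy approximation~\cite{DeVoreTemlyakov}, and trace potentials like that of Claim~\ref{cl:usage} are familiar from spectral sparsification~\cite{BSS}.

\section{Model}

The vector of the $K$ received signals at time $i$ is
\begin{align*}
Y_i=GX_i+Z_i=\sum_{m=1}^{M}g_mX_{mi}+Z_i,
\end{align*}
where $G=[g_1,\ldots,g_M]\in\mathbb{C}^{K\times M}$ is fixed and known, and the $Z_i\sim\mathcal{CN}(0,I_K)$ are independent over time. The messages are independent and uniform. The input $X_{mi}$ is a function of the message of transmitter $m$ and of $Y_1,\ldots,Y_{i-1}$, and a code of length $N$ must satisfy $\sum_{i}\E|X_{mi}|^2\leq N$. Receiver $k$ sees only the $k$th coordinate of each $Y_i$ and must decode all $M$ messages. We write $\mathcal{C}$ for the closure of the set of rate vectors $R=(R_1,\ldots,R_M)$ attainable with vanishing error probability.

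From here on, logarithms are natural and rates are in nats. Let $[M]=\{1,\ldots,M\}$ and $R(S)=\sum_{m\in S}R_m$, and let $G_S$ consist of the columns of $G$ indexed by $S$. For $Q\succeq0$, let $Q_{S|S^c}$ be the covariance of $X_S$ given $X_{S^c}$ when $X\sim\mathcal{CN}(0,Q)$. For a $K\times K$ matrix $B\succ0$, put
\begin{align*}
\langle u,v\rangle_B=u^*B^{-1}v,\qquad \|v\|_B^2=v^*B^{-1}v .
\end{align*}
The norm $\|v\|_B$ is nonincreasing in $B$. We use three elementary facts.
\begin{itemize}
\item[(F1)] $\log|B+vv^*|-\log|B|=\log(1+\|v\|_B^2)$.
\item[(F2)] If $\sum_jv_jv_j^*\preceq B$, then $\sum_j\|v_j\|_B^2\leq K$.
\item[(F3)] Among any $K+1$ nonzero vectors in $\mathbb{C}^K$, two satisfy $|\langle u,v\rangle_B|\geq\|u\|_B\|v\|_B/K$. Otherwise their normalized Gram matrix would be strictly diagonally dominant, hence invertible.
\end{itemize}

\section{Main Results}

We state the inner bound in terms of a superposition structure that we call a \emph{stack}. A stack has a time-sharing state $\omega$ with finitely many values, and layers $\ell=1,\ldots,L$, numbered from the bottom. Layer $\ell$ has an owner $o(\ell)\in[M]$ and a beamforming vector $a_\ell(\omega)\in\mathbb{C}^M$. Its \emph{signature} is $w_\ell=Ga_\ell$, and its rate $r_\ell$ is defined by
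\begin{align*}
\Sigma_\ell=I+\sum_{j\leq\ell}w_jw_j^*,\qquad r_\ell=\E\log\left(1+\|w_\ell\|^2_{\Sigma_{\ell-1}}\right),
\end{align*}
with the expectation taken over $\omega$. The \emph{senders} of the layer are the transmitters $m$ with $a_{\ell m}\not\equiv0$. A layer is \emph{private} if it has no sender other than its owner. If layers $\ell-1$ and $\ell$ are both private, they form a \emph{link}, labeled $\ell$. It starts at $o(\ell)$, ends at $o(\ell-1)$, and has capacity
\begin{align}
\label{eq:linkcap}
c_\ell=\E\log\left(1+\|w_\ell\|^2_{\Sigma_{\ell-2}}\right)-r_\ell .
\end{align}
Each layer $j$ is assigned a \emph{route} $E_j$, which is a possibly empty set of links below $j$. The routes must satisfy the following conditions.
\begin{itemize}
\item[(S1)] Each link of $E_j$ starts at $o(j)$ or at the end of a lower link of $E_j$.
\item[(S2)] Each sender of layer $j$ is $o(j)$ or the end of a link of $E_j$.
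\item[(S3)] For every link $\ell$, we have $\sum_{j:\,\ell\in E_j}r_j\leq c_\ell$.
\end{itemize}
The stack gives transmitter $m$ the rate $x_m=\sum_{\ell:\,o(\ell)=m}r_\ell$ and costs it the power $P_m=\sum_\ell\E|a_{\ell m}|^2$.

\begin{theorem}[Inner Bound]
\label{thm:inner}
A vector $R\geq0$ belongs to $\mathcal{C}$ if there are a stack and an $M\times M$ matrix $Q_0\succeq0$ such that, for all $m$ and $k$,
\begin{align}
\label{eq:inner1}
R_m&\leq x_m,\qquad P_m+[Q_0]_{mm}\leq1,\\
\label{eq:inner2}
R([M])&\leq\E\log\left[\Sigma_L+GQ_0G^*\right]_{kk}.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:inner}.
\end{IEEEproof}

\begin{remark}
\label{rem:mix}
By (F1), $\sum_{j\leq\ell}r_j=\E\log|\Sigma_\ell|$ whatever the routes are. In this sense links are free. Stacks can also be mixed: place several of them on top of one another, and let the state switch on exactly one. The rates, link capacities and powers of each are then multiplied by the probability that it is on. $\Box$
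\end{remark}

The outer bound is the cutset bound, as in~\cite{SGG}. We retain the phases of the gains, since one input covariance cannot in general be phase-matched to all receivers.

\begin{theorem}[Outer Bound]
\label{thm:outer}
We have $\mathcal{C}\subseteq\Cb$, where $\Cb$ is the set of $R\geq0$ for which some $Q\succeq0$ with diagonal entries at most $1$ satisfies
\begin{align}
\label{eq:outer1}
R(S)&\leq\log\left|I+G_SQ_{S|S^c}G_S^*\right|,\qquad\forall S\subseteq[M],\\
\label{eq:outer2}
R([M])&\leq\log\left(1+[GQG^*]_{kk}\right),\qquad\forall k\in[K].
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:outer}.
\end{IEEEproof}

\begin{theorem}[Gaps Independent of $M$]
\label{thm:gap}
For all $M$, $K$ and $G$, and every $R\in\Cb$, the following hold.
\begin{itemize}
\item[(a)] The vector with entries $(R_m-1/e)^+$ belongs to $\mathcal{C}$.
\item[(b)] There is $R'\in\mathcal{C}$ with $0\leq R'\leq R$ and
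\begin{align*}
\sum_{m=1}^M(R_m-R'_m)\leq\Gamma:=60K\log(3K).
\end{align*}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:gap}.
\end{IEEEproof}

\begin{remark}
In bits, part (a) replaces the gap $\log_2\{2(M-1)\}$ of~\cite[Corollary 3]{SGG} by $0.531$, which is smaller for every $M\geq2$. Part (b) determines the sum capacity, and every weighted sum capacity with weights in $[0,1]$, to within $\Gamma$. We have not optimized the constant $60$. For moderate $M$, the elementary estimate in Remark~\ref{rem:elementary} is numerically smaller than $\Gamma$, but it is unbounded in $M$. $\Box$
\end{remark}

{\bf Limits of the Approximation:} Part (a) of the next result shows that neither gap in Theorem~\ref{thm:gap} can be improved much in order. Part (b), together with Theorem~\ref{thm:gap}(b), shows that our inner bound exceeds that of~\cite{SGG} in sum rate by an unbounded amount.

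\begin{proposition}
\label{prop:lower}
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ with the following property. For all $K$ and $M\geq3K+1$, there are a channel and a point $R\in\Cb$ such that every $R'\in\mathcal{C}$ satisfies $\sum_m(R_m-R_m')^+\geq cK$ and $\max_m(R_m-R'_m)\geq c/3$.
\item[(b)] For $K=1$ and each $M\geq3$, there is a channel on which the largest sum rate in $\Cb$ exceeds that in the inner bound of~\cite[Theorem 3]{SGG} by at least $\log(M/3)-2$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Inner and Outer Bounds}

\subsection{Achievability: Proof of Theorem~\ref{thm:inner}}
\label{sec:inner}

{\bf Motivating Example:} Let $K=1$, and let transmitters 1 and 2 send private layers with unit received power, with layer 2 on top. Successive decoding gives the rates $\log2$ and $\log\frac32$. Transmitter 1 can subtract its own codeword from the feedback, so it can decode layer 2 at rate $\log2$. Transmitter 2 uses the spare rate $\log\frac43$ to append an extra message to the index of its codeword. At first only transmitter 1 can read that codeword. Later the two transmitters send the extra message coherently on a higher layer. Once it is decoded there, layer 2 can be decoded from the output alone, so no rate has been lost.

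Transmitter 1 may also pass the extra message to a third transmitter in the same way, and so on, before the message is beamformed. This is what a route describes. Some care with timing is needed, because a link can be read only after all higher layers have been removed.

{\bf Codebook Generation:} Fix $\epsilon>0$. Give layer $\ell$ a message rate $r'_\ell\leq(1-\epsilon)r_\ell$, so that the rates of the layers owned by $m$ add up to $(1-\epsilon)R_m$. Messages come in generations $W(t)=(W_1(t),\ldots,W_L(t))$, where $W_\ell(t)$ belongs to $o(\ell)$ and carries $Nr'_\ell$ nats. Generations $1,\ldots,T$ carry data, and all others are fixed in advance. We use blocks $b=1-2^{L},\ldots,T$, each of length $N$.

For each block, draw an i.i.d.\ state sequence known to all nodes. For each block $b$ and each value of $W(b)$, independently draw one common codeword with i.i.d.\ $\mathcal{CN}(0,Q_0)$ symbols, and $L$ codebooks, one per layer, with i.i.d.\ $\mathcal{CN}(0,1)$ symbols.

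{\bf Encoding:} Layer $\ell$ carries generation $t$ in block $t-2^{L-\ell}$, with the codeword index
\begin{align*}
V_\ell(t)=\big(W_\ell(t),\ (W_j(t))_{j:\,\ell\in E_j}\big).
\end{align*}
The input vector is the common codeword plus the sum over $\ell$ of $a_\ell(\omega)$ times the codeword of layer $\ell$. We now check that the senders know these indices in time.

{\bf Decoding at the Transmitters:} Just before block $t$, every transmitter knows all generations before $t$. It decodes $W_L(t),W_{L-1}(t),\ldots,W_1(t)$ in this order. For $W_\ell(t)$ it uses the feedback from block $b=t-2^{L-\ell}$. It knows $W(b)$, and hence the common codeword and the codebooks of that block. Each layer $j>\ell$ of that block carries generation $b+2^{L-j}<t$ and can be subtracted. The appended parts of $V_\ell(t)$ belong to layers $j>\ell$ and have just been decoded. Treating the lower layers as noise, the transmitter therefore decodes $W_\ell(t)$, because $r'_\ell\leq(1-\epsilon)r_\ell$.

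Now let $\ell$ be a link that lies in some route, so that $\ell<L$, and put $t'=t-2^{L-\ell-1}$. The layers above $\ell$ in block $b$ carry generations at most $t'$. Just before block $t'$, transmitter $o(\ell-1)$ can thus subtract all of them, and its own layer $\ell-1$ as well. By (S3), the rate of $V_\ell(t)$ is at most $(1-\epsilon)(r_\ell+c_\ell)$. By~\eqref{eq:linkcap}, this transmitter decodes all of $V_\ell(t)$. No layer above $\ell$ carries generation $t$ before block $t'$. Hence, by (S1) and (S2), every sender knows every index when it is needed.

{\bf Decoding at the Receivers:} Receiver $k$ decodes $W(T),W(T-1),\ldots,W(1)$ in this order. All layers of block $t$ carry generations after $t$, which it already knows. Given the states, the candidates for $W(t)$ thus correspond to independent Gaussian input sequences with covariance $Q_0+\sum_\ell a_\ell a_\ell^*$. Decoding succeeds by~\eqref{eq:inner2}.

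{\bf Error Probability:} Scale all inputs down slightly, so that every positive rate above remains strictly below its threshold. Let a transmitter stay silent in any block in which its energy would exceed $N$. By considering the first failure, we may analyze the system in which nobody stays silent and all earlier decisions are replaced by the true messages. In that system an excess of energy has vanishing probability, by the law of large numbers. Each decoding step is that of a point-to-point Gaussian random code with a known i.i.d.\ state. Indeed, the lower layers come from independent codebooks, and so act as independent Gaussian noise. The number of steps does not depend on $N$, so the error probability vanishes as $N\to\infty$. Letting $T\to\infty$ and $\epsilon\to0$ proves the theorem.

\subsection{Outer Bound: Proof of Theorem~\ref{thm:outer}}
\label{sec:outer}

The argument is standard. Given a code, let $Q=\frac1N\sum_i\E X_iX_i^*$. The inputs $X_{S^c,i}$ are functions of the messages of $S^c$ and of past outputs, so Fano's inequality gives
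\begin{align*}
NR(S)\leq\sum_i\big[h(Y_i|X_{S^c,i})-h(Z_i)\big]+o(N).
\end{align*}
Let $A$ be the matrix of the best linear estimator of $X_S$ from $X_{S^c}$ under $Q$. The conditional entropy above is at most $h(G_S(X_{S,i}-AX_{S^c,i})+Z_i)$. The maximum entropy property of the Gaussian and the concavity of $\log|\cdot|$ give~\eqref{eq:outer1}, up to $o(1)$. Likewise, $NR([M])\leq\sum_i[h(Y_{ki})-h(Z_{ki})]+o(N)$ gives~\eqref{eq:outer2}. The first estimate holds for every fixed $A$, so we may pass to a convergent subsequence of the matrices $Q$ and take $A$ optimal for the limit. The same observation shows that $\Cb$ is closed.

\section{Gap Analysis: Proof of Theorem~\ref{thm:gap}}
\label{sec:gap}

Throughout this section and the next, fix $R\in\Cb$ and a matrix $Q$ satisfying~\eqref{eq:outer1} and~\eqref{eq:outer2}. Let $X\sim\mathcal{CN}(0,Q)$.

\subsection{Gap per Transmitter}

Let $R'_m=(R_m-1/e)^+$ and $T=\{m:R_m>1/e\}$. We may assume that $T$ is nonempty. Let $\tilde Q$ be the covariance of $X-\E[X|X_{T^c}]$, and let $D$ be its diagonal part. Put $Q_0=Q-\tilde Q\succeq0$.

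For $S\subseteq T$ we have $Q_{S|S^c}\preceq\tilde Q_{SS}=D_{SS}^{1/2}CD_{SS}^{1/2}$, where $C\succeq0$ and $\tr C\leq|S|$. Obtain $C_+$ from $C$ by replacing each eigenvalue $z$ with $\max\{z,1\}$. Since $\log\max\{z,1\}\leq z/e$, we have $\log|C_+|\leq|S|/e$. With $H=G_SD_{SS}^{1/2}$,
\begin{align*}
e^{R(S)}\leq|I+HC_+H^*|=|C_+|\,|C_+^{-1}+H^*H|\leq e^{|S|/e}\,|I+HH^*|.
\end{align*}
Hence $R'(S)\leq\log|I+G_SD_{SS}G_S^*|$ for $S\subseteq T$, and therefore for all $S$. These inequalities define a polymatroid, every point of which is dominated by a convex combination of the successive decoding points~\cite{TseHanly}. So $R'\leq x$ for a mixture of stacks in which each transmitter $m$ has one private layer of power $D_{mm}$. Condition~\eqref{eq:inner1} holds, since $D_{mm}+[Q_0]_{mm}=Q_{mm}$.

The matrix $\tilde Q$ is supported on $T\times T$, so $\tilde Q\preceq|T|D$ and $Q\preceq|T|(D+Q_0)$. By~\eqref{eq:outer2},
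\begin{align*}
R'([M])\leq\log\left(1+[G(D+Q_0)G^*]_{kk}\right)+\log|T|-|T|/e .
\end{align*}
As $\log|T|\leq|T|/e$, condition~\eqref{eq:inner2} holds too. This proves part (a).

\subsection{Total Gap}

Part (b) follows from the next lemma, which holds for every numbering of the transmitters.

\begin{lemma}
\label{lem:main}
There is a stack with $P_m\leq1/2$ for all $m$, and
\begin{align}
\label{eq:prefix}
x([i])\geq R([i])-\Gamma,\qquad i=1,\ldots,M.
\end{align}
\end{lemma}
\begin{IEEEproof}
See Section~\ref{sec:construction}.
\end{IEEEproof}

Let $\mathcal{X}$ be the convex hull of the vectors $x$ given by the lemma for the $M!$ numberings. Given $\mu\in[0,1]^M$, number the transmitters so that $\mu_1\geq\cdots\geq\mu_M\geq\mu_{M+1}:=0$. The corresponding $x$ satisfies
\begin{align*}
\sum_m\mu_m(R_m-x_m)=\sum_i(\mu_i-\mu_{i+1})\big(R([i])-x([i])\big)\leq\Gamma .
\end{align*}
By the minimax theorem, a single $x\in\mathcal{X}$ satisfies this bound for all $\mu$. That is, $\sum_m(R_m-x_m)^+\leq\Gamma$. By Remark~\ref{rem:mix}, this $x$ comes from a stack with powers at most $1/2$.

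Take $Q_0=Q/2$ and $R'_m=\min\{R_m,x_m\}$. By~\eqref{eq:outer2}, the right side of~\eqref{eq:inner2} is at least $R([M])-\log2$ for every $k$. If $R'$ violates~\eqref{eq:inner2}, scale it down just enough to satisfy it. Then $R'\in\mathcal{C}$ by Theorem~\ref{thm:inner}, and the total loss is at most $\max\{\Gamma,\log2\}=\Gamma$. This proves part (b).

\begin{remark}
\label{rem:elementary}
Independent inputs at full power give a total gap of $K\log(1+M/K)$. Indeed, for $B=I+G_SG_S^*$ we have $\tr(B^{-1}G_SQ_{S|S^c}G_S^*)\leq M$, so $R(S)\leq\log|B|+K\log(1+M/K)$. Thus successive decoding satisfies~\eqref{eq:prefix} with this constant. Since $Q\preceq MI$, taking $Q_0=0$ loses at most $\log M\leq K\log(1+M/K)$ in~\eqref{eq:inner2}. $\Box$
\end{remark}

\section{Construction of the Stack: Proof of Lemma~\ref{lem:main}}
\label{sec:construction}

We need two preliminary lemmas. The first says that, in the cutset bound, a transmitter of small rate can contribute only a small coherent amplitude. It tells us when to stop adding layers.

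\begin{lemma}
\label{lem:cut}
Let $\theta_m=\min\{1,R_m\}$. If $S\subseteq[M]$, $B\succeq I$ and $A>0$ satisfy $\sum_{m\in S}\sqrt{\theta_m}\,\|g_m\|_B\leq A$, then
\begin{align*}
R(S)\leq\log|B|+K\log\left(1+A^2/K\right)+2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cut}.
\end{IEEEproof}

The second is a form of rate splitting~\cite{RimoldiUrbanke}.

\begin{lemma}
\label{lem:split}
Let $B\succ0$. Suppose that vectors $z_m$ and numbers $d_m\geq0$, indexed by a finite set $T$, satisfy
\begin{align*}
d(T')\leq\log\Big|B+\sum_{m\in T'}z_mz_m^*\Big|-\log|B|
\end{align*}
for all $T'\subseteq T$, with equality for $T'=T$. Then each $z_mz_m^*$ can be split into finitely many nonnegative multiples of itself, and all the pieces can be added to $B$ in such an order that the pieces of each $m$ increase the log-determinant by $d_m$ in total.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:split}.
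\end{IEEEproof}

The stack has three kinds of layers. \emph{Service layers} are private, and give each participating transmitter a guaranteed minimum rate. \emph{Cooperative layers} are beamformed by groups, and enlarge the received covariance until Lemma~\ref{lem:cut} applies with $A$ depending only on $K$. We lay these two kinds from the bottom up. Weak \emph{link layers}, which carry the cooperative messages to the groups, are inserted among them at the end.

Put $\bg_m=g_m/2$ and $h_m=\theta_m/2$. A signature written as $\sum_m\alpha_m\bg_m$ is realized by the beamforming vector $\alpha/2$, and we call $|\alpha_m|^2$ its \emph{cost} to transmitter $m$. We must keep the total expected cost to each transmitter at most $2$. The constants are
\begin{align*}
n=(3K)^{18},\qquad\Lambda=5Kn,\qquad\eta=\frac1{24K^3},\qquad\kappa=\frac1{2880K^8}.
\end{align*}

\subsection{Service Layers and the Order of Construction}

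During the construction, $B$ denotes $I$ plus the covariance of the service and cooperative layers laid so far. It will not depend on the state, and it only increases. Define
\begin{align*}
F_B(T)=\log\Big|B+\sum_{m\in T}\bg_m\bg_m^*\Big|-\log|B|,
\end{align*}
which is nonincreasing in $B$.

{\bf Initialization:} Let $T_0$ maximize $h(T)-F_I(T)$ over $T\subseteq[M]$, and let $\rho=R(T_0)$. We claim that
\begin{align}
\label{eq:silent}
\rho\leq16K\log(3K).
\end{align}
Assume $\rho>0$, and let $B'=I+\sum_{m\in T_0}\bg_m\bg_m^*$. Then $\log|B'|=F_I(T_0)\leq h(T_0)\leq\rho/2$. By Cauchy--Schwarz and (F2), $\sum_{m\in T_0}\sqrt{\theta_m}\|g_m\|_{B'}\leq\sqrt{4K\rho}$. Lemma~\ref{lem:cut} now gives $\rho/2\leq K\log(1+4\rho)+2$. Using $\log z\leq\log(16K)+z/(16K)-1$, we get $\rho/4\leq K\log(16K)+17K/16\leq4K\log(3K)$, which is~\eqref{eq:silent}.

The transmitters in $T_0$, and those with $R_m=0$, take no part in the stack. All others are initially \emph{waiting}. We start from $B=I$ and maintain the invariant
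\begin{align}
\label{eq:invariant}
h(T)\leq F_B(T)\quad\text{for every set $T$ of waiting transmitters.}
\end{align}
It holds initially, since the choice of $T_0$ gives $h(T)\leq F_I(T\cup T_0)-F_I(T_0)\leq F_I(T)$. In particular, $h_m>0$ and $\bg_m\neq0$ for every waiting $m$.

{\bf Serving a Set:} Each waiting transmitter has a demand $d_m$, equal to $h_m$ unless it is raised in step 1 below. A nonempty set $T$ of waiting transmitters is \emph{tight} if $d(T)=F_B(T)$. To \emph{serve} a tight set, apply Lemma~\ref{lem:split} with $z_m=\bg_m$, and lay each nonzero piece $p\,\bg_m\bg_m^*$ as a service layer with owner $m$ and signature $\sqrt p\,\bg_m$. This costs each member of $T$ exactly $1$, and the members stop waiting. The invariant survives, because any set $T'$ that is still waiting has $h(T')\leq F_B(T\cup T')-F_B(T)$, and the right side is the new value of $F_B(T')$.

Number the service layers $s=1,2,\ldots$ in the order in which they are laid. Let layer $s$ have owner $m(s)$ and cost $p_s$, and let $B_s$ be the value of $B$ just before it is laid. Its \emph{nominal rate} is $\log(1+p_s\|\bg_{m(s)}\|_{B_s}^2)$. Let $q_s$ be the nominal rate multiplied by $h_{m(s)}/d_{m(s)}$. Then, for all $s$ and all served $m$,
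\begin{align}
\label{eq:weights}
q_s\leq p_s\|\bg_{m(s)}\|_{B_s}^2,\qquad\sum_{s:\,m(s)=m}q_s=h_m\leq\tfrac12 .
\end{align}
Put $v_s=\bg_{m(s)}/\sqrt{h_{m(s)}}$, and call $q_s\|v_s\|_B$ the current \emph{mass} of $s$.

{\bf Rounds:} For $i=1,\ldots,M$, round $i$ consists of two steps.
\begin{enumerate}
\item If $i$ is waiting, raise $d_i$ until some set containing $i$ is tight, and serve that set.
\item A newly laid service layer is \emph{unsettled}. While unsettled layers exist, let $t$ be the first of them. If
\begin{align}
\label{eq:settle}
\sum_{s\leq t}q_s\|v_s\|_B\leq\Lambda,
\end{align}
declare $t$ settled and record $D_t=B$. Otherwise perform a cooperative step for $t$, as defined in Section~\ref{sec:coop}.
\end{enumerate}

\subsection{A Random Forest}

Mark each service layer $s$ independently with probability $q_s$. The list of all marks is the state $\omega$ of the stack. For $s\leq b$, define
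\begin{align*}
u_{b,s}=\bg_{m(b)}/\|\bg_{m(b)}\|_{B_s},\qquad u_b=u_{b,b}.
\end{align*}
Call $s$ a \emph{vertex} if it is marked and
\begin{align}
\label{eq:vertex}
\sum_{a<s,\ a\text{ marked}}\|u_a\|_{B_s}^2\leq4K .
\end{align}
By~\eqref{eq:weights} and (F2), the left side has mean at most $\sum_{a<s}p_a\|\bg_{m(a)}\|_{B_s}^2\leq K$. So~\eqref{eq:vertex} fails with probability at most $1/4$, and this event is independent of the mark of $s$.

For each state, we assign levels $\lambda(b)\in\{0,\ldots,b-1\}$ to the vertices $b$ in increasing order. Say that a vertex $a$ is \emph{open at} $s$ if $\lambda(a)<s\leq a$. Let $\lambda(b)$ be the largest $s$ for which some vertex $a<b$ is open at $s$ and satisfies
\begin{align}
\label{eq:overlap}
|\langle u_{a,s},u_{b,s}\rangle_{B_s}|\geq1/K .
\end{align}
The smallest such $a$ for this $s$ is the \emph{parent} of $b$. If there is no such $s$, then $\lambda(b)=0$ and $b$ has no parent. This defines a forest in which a parent $a$ and its child $b$ satisfy
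\begin{align}
\label{eq:levels}
\lambda(a)<\lambda(b)\leq a<b .
\end{align}
The part of the forest on $[t]$ depends only on the first $t$ service layers and their marks, so it is available during the construction.

\begin{claim}
\label{cl:forest}
In every state, at most $K$ vertices are open at any $s$. Every vertex has degree at most $K+1$. The vertices in any interval of indices induce at most $K$ trees.
\end{claim}
\begin{IEEEproof}
If $a<b$ are both open at $s$, then~\eqref{eq:overlap} fails, since otherwise $\lambda(b)\geq s$. So (F3) gives the first assertion. By~\eqref{eq:levels}, all children of $a$ are open at $a+1$, which gives the second. If $b$ is the root of a tree induced on an interval starting at $s$, then $b$ has no parent or has a parent smaller than $s$. In both cases $b$ is open at $s$, which gives the third.
\end{IEEEproof}

\subsection{Cooperative Steps}
\label{sec:coop}

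Suppose that~\eqref{eq:settle} fails for the first unsettled layer $t$. Call $s\leq t$ \emph{light} if $\|v_s\|_B\leq1$. The layers that are not light have total mass at most
\begin{align*}
\sum_sq_s\|v_s\|_B^2=\sum_{m\text{ served}}\|\bg_m\|_B^2\leq K,
\end{align*}
by (F2). So the light layers have total mass greater than $\Lambda-K\geq2(K+1)n$, and each has mass at most $1$. Scanning upward, we can cut from $[t]$ a sequence of $(K+1)n$ disjoint intervals, called \emph{groups}, each with light mass in $[1,2]$. Collect these into $K+1$ \emph{batches} of $n$ consecutive groups.

A group is \emph{good} in state $\omega$ if the sum of $\|v_s\|_B$ over its marked light layers is at most $9$. For a light layer $s$ in a group, let $\pi_s$ be the probability that $s$ is a vertex and its group is good. The other layers of the group contribute more than $8$ with probability at most $1/4$, independently of the mark of $s$. Together with the bound on the failure of~\eqref{eq:vertex}, this gives $q_s/2\leq\pi_s\leq q_s$.

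For each batch $J$, we can choose unit complex numbers $\phi_s$ such that
\begin{align}
\label{eq:wbar}
\bar w_J:=\sum_{s\in J\text{ light}}\pi_s\phi_sv_s\qquad\text{satisfies}\qquad\frac n{2K}\leq\|\bar w_J\|_B\leq2n .
\end{align}
The upper bound holds for all phases. For the lower bound, the vectors $\pi_sB^{-1/2}v_s$ have Euclidean norms adding up to at least $n/2$. In one of the $K$ coordinates their absolute values therefore add up to at least $n/(2K)$, and we align the phases in that coordinate. By (F3), there are two batches, $J'$ preceding $J$, with
\begin{align}
\label{eq:batches}
|\langle\bar w_J,\bar w_{J'}\rangle_B|\geq\frac{n^2}{4K^3}.
\end{align}
We say that the step \emph{uses} the later batch $J$.

In state $\omega$, the \emph{teams} of the step are the trees induced on the good groups of $J$. There are at most $nK$ of them, by Claim~\ref{cl:forest}. For a team $U$, let $w_U=\sum_{s\in U\text{ light}}\phi_sv_s$. Then $\|w_U\|_B\leq9$ and $\E\sum_Uw_U=\bar w_J$. By the Cauchy--Schwarz and Jensen inequalities,
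\begin{align}
\label{eq:Delta}
\Delta:=\E\sum_Uw_Uw_U^*\succeq\frac{\bar w_J\bar w_J^*}{nK}.
\end{align}
Let the \emph{size} $\tau$ of the step be the largest number in $[0,1/(4n)]$ for which $B+\tau\Delta$ satisfies~\eqref{eq:invariant}. Replace $B$ by $B+\tau\Delta$. If $\tau<1/(4n)$, some set of waiting transmitters is now tight, and we serve it. This ends the step.

In the final stack, the increment $\tau\Delta$ is realized as follows. For each state value $\omega_0$ and each team $U$ of the step in $\omega_0$, there is one cooperative layer with signature $\sqrt{\tau\Pr(\omega_0)}\,w_U$. Its owner is $m(s)$, where $s$ is the root of $U$. This layer is transmitted in \emph{every} state, which is why $B$ does not depend on the state. The covariance beneath it is at least the value of $B$ at the start of the step, so
\begin{align}
\label{eq:cooprate}
\text{its rate is at most }81\,\tau\Pr(\omega_0).
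\end{align}

Let $\tau(s)$ be the total size of all steps that use a batch containing $s$. The key estimate is a bound on $\tau(s)$ that does not depend on $M$.

\begin{claim}
\label{cl:usage}
For every service layer $s$, we have $81\,\tau(s)\leq\kappa$. The construction terminates.
\end{claim}
\begin{IEEEproof}
Consider a step of size $\tau$ that uses a batch $J\ni s$. Then $J'\subseteq[s-1]$, and $s-1$ is already settled. Write $D=D_{s-1}$ and $y=B^{-1}\bar w_J$. Condition~\eqref{eq:settle} for $s-1$ gives $\|\bar w_{J'}\|_D\leq\Lambda$. By Cauchy--Schwarz and~\eqref{eq:batches},
\begin{align*}
y^*Dy\geq\frac{|y^*\bar w_{J'}|^2}{\Lambda^2}\geq\frac{n^2}{400K^8}.
\end{align*}
Put $\sigma=\tau/(nK)$, so that $\sigma\|\bar w_J\|_B^2\leq1$ by~\eqref{eq:wbar}. By~\eqref{eq:Delta} and the Sherman--Morrison formula,
\begin{align*}
B^{-1}-(B+\tau\Delta)^{-1}\succeq B^{-1}-(B+\sigma\bar w_J\bar w_J^*)^{-1}\succeq\frac\sigma2\,yy^* .
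\end{align*}
The step therefore lowers $\tr(B^{-1}D)$ by at least $\tau n/(800K^9)$. This trace equals $K$ when $s-1$ is settled, never increases, and stays positive. Hence $\tau(s)\leq800K^{10}/n$. The first assertion follows from $81\cdot800\cdot2880<3^{18}$.

Sets are served at most $M$ times. So there are finitely many service layers, and at most $M$ steps of size less than $1/(4n)$. Every other step adds $1/(4n)$ to some $\tau(s)$, so these steps are also finite in number.
\end{IEEEproof}

\subsection{Link Layers and Routes}

After round $M$, we insert two adjacent private layers for each state value $\omega_0$ and each edge of its forest. Let the edge join the parent $a$ to the child $b$, and let $s=\lambda(b)$. The two layers go directly beneath service layer $s$, and we say that they are at level $s$. Pairs at the same level are placed in any order. The lower layer is \emph{attached to} $b$, with owner $m(b)$ and signature $\sqrt\eta\,u_{b,s}$. The upper layer is attached to $a$, with owner $m(a)$ and signature $\sqrt\eta\,u_{a,s}$. Both are switched off outside the state $\omega_0$. They form a link from $m(a)$ to $m(b)$.

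By Claim~\ref{cl:forest} and~\eqref{eq:levels}, the following hold in every state.
\begin{itemize}
\item[(L1)] A vertex $b$ has at most $K+1$ attached layers, all at levels in $[\lambda(b),b]$.
\item[(L2)] At most $K$ vertices $b>s$ have an attached layer at a level at most $s$, since all such vertices are open at $s+1$.
\end{itemize}

\begin{claim}
\label{cl:link}
Every link inserted for the state $\omega_0$ has capacity at least $\kappa\Pr(\omega_0)$.
\end{claim}
\begin{IEEEproof}
Work in the state $\omega_0$, and let the link be at level $s$. The covariance beneath it is $\Sigma=B_s+H$, where $H$ comes from link layers at levels $s'\leq s$. A layer at such a level attached to $b$ has signature $\sqrt\eta\,u_{b,s'}$, and
\begin{align*}
\|u_{b,s'}\|_{B_s}\leq\min\{1,\|u_b\|_{B_s}\},
\end{align*}
because $B_{s'}\preceq B_s$ and $B_{s'}\preceq B_b$. Applying~\eqref{eq:vertex} to the last vertex not exceeding $s$ shows that the sum of $\|u_b\|_{B_s}^2$ over the vertices $b\leq s$ is at most $4K+1$. With (L1) and (L2), we obtain
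\begin{align*}
\tr(B_s^{-1}H)\leq\eta(K+1)(4K+1+K)\leq12K^2\eta=\frac1{2K}.
\end{align*}
In coordinates in which $B_s=I$, the operator norm of $\Sigma^{-1}-I$ is thus at most $1/(2K)$.

Let $w$ and $w'$ be the upper and lower signatures of the link. Then $\|w\|_\Sigma^2\leq\eta$ and $\|w'\|_\Sigma^2\leq\eta$, while~\eqref{eq:overlap} gives $|\langle w,w'\rangle_\Sigma|\geq\eta/(2K)$. By~\eqref{eq:linkcap} and the Sherman--Morrison formula, the capacity is $\Pr(\omega_0)$ times
\begin{align*}
-\log\left(1-\frac{|\langle w,w'\rangle_\Sigma|^2}{(1+\|w\|_\Sigma^2)(1+\|w'\|_\Sigma^2)}\right)\geq\frac{\eta^2}{4K^2(1+\eta)^2}\geq\frac{\eta^2}{5K^2}=\kappa .
\end{align*}
\end{IEEEproof}

The route of the cooperative layer of a team $U$ in state $\omega_0$ consists of the links inserted for $\omega_0$ and the edges of $U$. All other routes are empty. These links lie beneath service layers laid before the step, and hence below the cooperative layer. Condition (S1) holds by~\eqref{eq:levels}, and (S2) holds because $U$ is a tree whose root belongs to the owner.

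The link for $\omega_0$ and the edge into $b$ lies in at most one route per step, and only in steps that use a batch containing $b$. By~\eqref{eq:cooprate}, its load is at most $81\,\tau(b)\Pr(\omega_0)$. Claims~\ref{cl:usage} and~\ref{cl:link} now give (S3). We have therefore built a stack.

\subsection{Powers and Rates}

{\bf Powers:} Fix a served transmitter $m$. Its service layers cost $1$. By (L1) and~\eqref{eq:weights}, its link layers have expected cost at most
\begin{align*}
\sum_{s:\,m(s)=m}\frac{q_s(K+1)\eta}{\|\bg_m\|_{B_s}^2}\leq(K+1)\eta\leq\frac1{12}.
\end{align*}
A step of size $\tau$ that uses $J$ costs $m$ at most $\tau\,\E[\nu^2]/h_m$, where $\nu$ is the number of marked layers of $m$ in $J$. The marks are independent and $\E\nu\leq1$, so $\E[\nu^2]\leq2\,\E\nu$. All steps together thus cost at most
\begin{align*}
\frac2{h_m}\sum_{s:\,m(s)=m}q_s\tau(s)\leq\kappa .
\end{align*}
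The total cost is less than $2$, so $P_m\leq1/2$.

{\bf Rates of Transmitters Served Early:} Suppose that $m$ is served before round $m$, so that $d_m=h_m$. Link layers only add noise, so the service layers of $m$ have total rate at most their nominal rate $h_m$. Its link layers have total rate at most $h_m(K+1)\eta$. By~\eqref{eq:cooprate}, the cooperative layers that it owns have total rate at most $\sum_{s:\,m(s)=m}81\,q_s\tau(s)\leq\kappa h_m$. Hence
\begin{align}
\label{eq:early}
x_m\leq2h_m\leq R_m .
\end{align}

{\bf Proof of~\eqref{eq:prefix}:} Consider the end of round $i$. Let $S$ be the set of served transmitters, let $t$ be the number of service layers, and let $B$ be the current covariance. All $t$ layers are settled, so~\eqref{eq:weights} and~\eqref{eq:settle} give
\begin{align*}
\sum_{m\in S}\sqrt{\theta_m}\,\|g_m\|_B=2\sqrt2\sum_{s\leq t}q_s\|v_s\|_B\leq2\sqrt2\,\Lambda .
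\end{align*}
Since $1+8\Lambda^2/K=1+200Kn^2\leq(3K)^{41}$, Lemma~\ref{lem:cut} yields
\begin{align}
\label{eq:RS}
R(S)\leq\log|B|+41K\log(3K)+2 .
\end{align}

Now take the part of the final stack up to the last layer laid in rounds $1,\ldots,i$, including the link layers inserted into that part. By Remark~\ref{rem:mix}, its total rate is at least $\log|B|$. All its layers are owned by members of $S$, except possibly link layers attached to vertices $b>t$. By (L1) and (L2), these have total rate at most $K(K+1)\eta<1$. So $x(S)\geq\log|B|-1$, and~\eqref{eq:RS} gives
\begin{align*}
x(S)\geq R(S)-44K\log(3K).
\end{align*}
Every $m\in S\setminus[i]$ was served before its own round, and so satisfies~\eqref{eq:early}. Therefore
\begin{align*}
x([i])\geq x(S)-R(S\setminus[i])\geq R(S\cap[i])-44K\log(3K).
\end{align*}
Finally, every member of $[i]\setminus S$ lies in $T_0$ or has rate zero, so $R([i]\setminus S)\leq16K\log(3K)$ by~\eqref{eq:silent}. This gives~\eqref{eq:prefix}, and Lemma~\ref{lem:main} is proved.

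\section{Conclusion}

For the Gaussian multicast channel with noiseless feedback from all receivers to all transmitters, the accuracy of the cutset bound does not deteriorate as transmitters are added. The gap is below $0.531$ bits per transmitter, and at most $60K\log_2(3K)$ bits in total.

Three questions remain open: (1) whether the worst-case total gap has order $K$, order $K\log K$, or an order in between; (2) what the best constant per transmitter is; (3) whether a total gap independent of $M$ survives when the feedback is noisy or rate-limited.

\appendices

\section{Proof of Lemma~\ref{lem:cut}}
\label{app:cut}

For $T\subseteq S$, put
\begin{align*}
\tilde X=X-\E[X|X_{T^c}],\qquad\xi=B^{-1/2}G\tilde X,\qquad V(T)=\E\|\xi\|^2 .
\end{align*}
By~\eqref{eq:outer1}, the assumption $B\succeq I$, and the inequality of arithmetic and geometric means,
\begin{align}
\label{eq:cutV}
R(T)\leq\log\left|B+G_TQ_{T|T^c}G_T^*\right|\leq\log|B|+K\log\left(1+V(T)/K\right).
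\end{align}
Starting from $T=S$, we remove transmitters one at a time until $V(T)\leq A^2$. It suffices to show that the removed rates add up to at most $2$.

Suppose that $V:=V(T)>A^2$. For $m\in T$, let $\gamma_m=\|\E[\xi\tilde X_m^*]\|$. Conditioning additionally on $X_m$ removes from $\xi$ its projection on $\tilde X_m$. Since $\E|\tilde X_m|^2\leq1$, we have $V-V(T\setminus\{m\})\geq\gamma_m^2$. Expanding one factor of $\xi$ in $\E\|\xi\|^2$ gives $V\leq\sum_{m\in T}\|g_m\|_B\,\gamma_m$. By the hypothesis of the lemma, some $m\in T$ must then have $\gamma_m\geq\sqrt{\theta_m}\,V/A$. Remove this $m$, and write $V'=V(T\setminus\{m\})$. Then
\begin{align*}
\theta_m\leq\frac{A^2(V-V')}{V^2}<1,
\end{align*}
so $R_m=\theta_m<1$. At every removal but the last, we have $V'>A^2$ and $R_m\leq A^2(1/V'-1/V)$. These terms telescope to less than $1$, and the last removal contributes less than $1$. Applying~\eqref{eq:cutV} to the final $T$ proves the lemma.

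\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}

We use induction on $|T|$; the case $|T|=1$ is immediate. Call the difference between the two sides of the inequality for $T'$ the slack of $T'$.

Suppose first that a nonempty proper subset $T'$ has zero slack. Apply the induction hypothesis to $T'$, and then to $T\setminus T'$ with $B$ replaced by $B+\sum_{m\in T'}z_mz_m^*$. The hypothesis for the second problem follows by subtracting the equality for $T'$ from the inequalities for its supersets.

Otherwise, fix $m\in T$. Move a fraction $p\in[0,1]$ of $z_mz_m^*$ into $B$, and lower $d_m$ by the resulting increase of $\log|B|$. The slacks of the sets containing $m$ do not change, and the other slacks are continuous in $p$. Since $T$ has zero slack, the slack of $T\setminus\{m\}$ is at most the remaining value of $d_m$, which is nonpositive at $p=1$. So there is a first $p$ at which a nonempty proper subset has zero slack. At this $p$, all slacks and the remaining $d_m$ are nonnegative. Take the moved fraction as the first piece, and apply the first case to what is left.

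\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

{\bf Part (a):} We use~\cite[Theorem 1]{Sula}: the real $J$-user Gaussian MAC with feedback, unit gains, unit noise variance and power $P$ per user has sum capacity $\frac12\log(1+JP\beta)$, where $\beta$ is the unique solution in $[1,J]$ of
\begin{align*}
(1+JP\beta)^{J-1}=(1+P\beta(J-\beta))^J .
\end{align*}
For $J=3$ and $P=1369/3888$, the solution is $\beta_0=48/37$, because $1+3P\beta_0=(4/3)^3$ and $1+P\beta_0(3-\beta_0)=(4/3)^2$. A complex code is a real code of twice the length with the same signal-to-noise ratio. The complex three-user MAC with this $P$ therefore has feedback sum capacity at most $3\log\frac43$.

The cutset bound is loose for this MAC, as observed for a nearby value of $P$ in~\cite{Sula}. To check this, let $Q$ have unit diagonal and off-diagonal entries $(\beta-1)/2$. The constraints on a common rate $r$ are
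\begin{align*}
3r\leq\log(1+3P\beta),\qquad2r\leq\log(1+P\beta(3-\beta)),\qquad r\leq\log\left(1+\frac{P\beta(3-\beta)}{1+\beta}\right).
\end{align*}
At $\beta=\beta_0$ and $r=\log\frac43$, the first two hold with equality, and their right sides are strictly increasing in $\beta$ since $\beta_0<3/2$. The third is strict, since $259/765>1/3$. A slightly larger $\beta$ thus permits $3r=3\log\frac43+c$ for some $c>0$.

Now form $K$ triples of transmitters. Triple $k$ is heard only by receiver $k$, with gains $\sqrt P$. One further transmitter has a very large gain to every receiver, and any remaining transmitters have gain zero. Give rate $r$ to each member of a triple, and rate zero to all others. This point lies in $\Cb$: a block-diagonal $Q$ satisfies~\eqref{eq:outer1}, and the large gain ensures~\eqref{eq:outer2}.

Consider any code for this channel, and fix $k$. Reveal to triple $k$ and to receiver $k$ all other messages, together with the noise sequences of all other receivers. From these and the signal $\sqrt P\sum_{m\text{ in triple }k}X_m+Z_k$, they can causally reconstruct all outputs. We obtain a feedback code with common randomness for the three-user MAC. Common randomness does not increase the capacity of that MAC, since it can be generated from the fed-back noise of one idle channel use. So in every $R'\in\mathcal{C}$, each triple has sum rate at most $3r-c$. Both assertions follow.

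{\bf Part (b):} Let all gains equal $\sqrt P$, where $P=e^M/M$. The inner bound of~\cite[Theorem 3]{SGG} requires $R(S)\leq\log(1+(M-1)P)\leq M$ whenever $|S|=M-1$. Adding these constraints gives $R([M])\leq M^2/(M-1)\leq M+2$.

In the cutset bound, let $Q$ have unit diagonal and off-diagonal entries $1/2$. If $|S|=M-j$ with $0\leq j<M$, the variance of $\sum_{m\in S}X_m$ given $X_{S^c}$ is $(M-j)(M+1)/(2(j+1))$. Since $(M-j)(j+1)\geq M$ and $2(j+1)^2\leq3e^j$, the right side of~\eqref{eq:outer1} is at least
\begin{align*}
M+\log\frac{M}{2(j+1)^2}\geq M-j+\log\frac M3 .
\end{align*}
For $K=1$, constraint~\eqref{eq:outer2} is the case $j=0$. Hence $\Cb$ contains the point with all rates equal to $1+\frac1M\log\frac M3$, whose sum rate is $M+\log\frac M3$.

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' {\em IRE Trans. Inf. Theory}, vol.~2, pp.~8--19, 1956.

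\bibitem{GaarderWolf}
N.~T. Gaarder and J.~K. Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' {\em IEEE Trans. Inf. Theory}, vol.~21, pp.~100--102, 1975.

\bibitem{CoverLeung}
T.~M. Cover and C.~S.~K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' {\em IEEE Trans. Inf. Theory}, vol.~27, pp.~292--298, 1981.

\bibitem{Ozarow}
L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' {\em IEEE Trans. Inf. Theory}, vol.~30, pp.~623--629, 1984.

\bibitem{SGG}
C.~Suh, N.~Goela, and M.~Gastpar, ``Approximate feedback capacity of the Gaussian multicast channel,'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2012. Statement numbers refer to arXiv:1205.4168.

\bibitem{Kramer02}
G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' {\em IEEE Trans. Inf. Theory}, vol.~48, pp.~1423--1438, 2002.

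\bibitem{Sula}
E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' {\em IEEE Trans. Inf. Theory}, vol.~66, pp.~2860--2871, 2020; arXiv:1811.09525.

\bibitem{HekstraWillems}
A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' {\em IEEE Trans. Inf. Theory}, vol.~35, pp.~44--53, 1989.

\bibitem{Thomas}
J.~A. Thomas, ``Feedback can at most double Gaussian multiple access channel capacity,'' {\em IEEE Trans. Inf. Theory}, vol.~33, pp.~711--716, 1987.

\bibitem{Kramer21}
G.~Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901, 2021.

\bibitem{ADT}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' {\em IEEE Trans. Inf. Theory}, vol.~57, pp.~1872--1905, 2011.

\bibitem{NNC}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' {\em IEEE Trans. Inf. Theory}, vol.~57, pp.~3132--3152, 2011.

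\bibitem{NiesenDiggavi}
U.~Niesen and S.~Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' arXiv:1008.3813, 2010.

\bibitem{ChernOzgur}
B.~Chern and A.~\"Ozg\"ur, ``Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits,'' arXiv:1207.5660, 2012.

\bibitem{CourtadeOzgur}
T.~A. Courtade and A.~\"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{WuOzgur}
X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' arXiv:1606.01374, 2016.

\bibitem{WillemsMeulen}
F.~M.~J. Willems and E.~C. van~der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' {\em IEEE Trans. Inf. Theory}, vol.~31, pp.~313--327, 1985.

\bibitem{RimoldiUrbanke}
B.~Rimoldi and R.~Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' {\em IEEE Trans. Inf. Theory}, vol.~42, pp.~364--375, 1996.

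\bibitem{TseHanly}
D.~N.~C. Tse and S.~V. Hanly, ``Multiaccess fading channels---Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' {\em IEEE Trans. Inf. Theory}, vol.~44, pp.~2796--2815, 1998.

\bibitem{DeVoreTemlyakov}
R.~A. DeVore and V.~N. Temlyakov, ``Some remarks on greedy algorithms,'' {\em Adv. Comput. Math.}, vol.~5, pp.~173--187, 1996.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' {\em SIAM J. Comput.}, vol.~41, pp.~1704--1721, 2012.

\end{thebibliography}

\end{document}
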